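\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\startproof{\par\medskip\noindent{\bf Proof: }}
\def\finishproof{$\spadesuit$\par\medskip}
\def\R{\mathbb{R}}

\title{The Five Point Phase Transition by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Preface}

R. E. Schwartz determined the power laws for which the triangular
bi-pyramid is the best arrangement of five points on a sphere. His proof
rests on a computer search through a $7$-dimensional space. This paper
gives a short proof that needs no such search. The equilibrium equations
alone force a minimizer to have two mirror symmetries, and what is left
is a calculus problem in two variables. The numerical inequalities we use
can be checked on a pocket calculator.

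\section{Introduction}

\subsection{The Five Point Problem}

Let $R_s(r)={\rm sign}(s)\,r^{-s}$. The $R_s$ energy of five distinct
points $x_1,\dots,x_5$ of the unit sphere in $\R^3$ is
$$\sum_{i<j}R_s(\|x_i-x_j\|).$$
A {\it minimizer\/} always means a global minimizer, and we identify
isometric configurations. Two shapes compete. The {\it triangular
bi-pyramid\/} (TBP) consists of two antipodal points and an equilateral
triangle on the great circle midway between them. A {\it four pyramid\/}
(FP) consists of a square and a fifth point equidistant from its corners.

Melnyk, Knop and Smith [{\bf MKS}] found numerically that an FP overtakes
the TBP near $s=15.048$. Traditional arguments show that the TBP is
optimal for the logarithmic potential [{\bf DLT}] and for certain
biquadratic potentials [{\bf T}], and that it is not optimal for large
$s$ [{\bf BHS}]. The cases $s=-1$ [{\bf HS}] and $s=1,2$ [{\bf S1}] were
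settled by computer.

Schwartz established the phase transition in [{\bf S0}] and shortened the
proof in [{\bf S2}]. Both versions use interpolation by auxiliary
potentials, a large interval arithmetic calculation, Hessian estimates,
and a symmetrization certified by computer algebra. According to
[{\bf S2}, \S 1.5], the group Lean Learning Meow has formalized that proof
in Lean, with a simplified calculation, and also reports that every
minimizer with $s>0$ is the TBP or an FP. We know their work only from
this account.

\subsection{Main Results}

The following result contains the Main Theorem of [{\bf S0}].

\begin{theorem}[Main]
There is a computable number $s_*\in(15.048,\,15.0481)$ with the following
properties.
\begin{enumerate}
\item The TBP is the unique minimizer for $R_s$ if and only if
$s\in(-2,0)\cup(0,s_*)$.
\item At $s=s_*$ the minimizers are the TBP and one FP.
\item For $s>s_*$ the TBP is not a minimizer. For $s\in(s_*,15.1]$ the
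unique minimizer is an FP.
\end{enumerate}
\end{theorem}

We obtain $s_*$ as the root of an explicit equation. It is the equation
that is solved in floating point in [{\bf S0}, \S 2.5], with the result
$15.0480773927797\ldots$

For $-1<\beta\le\alpha<1$, let $X(\alpha,\beta)$ be the configuration
$$(0,0,1),\qquad(\pm\sqrt{1-\alpha^2},\,0,\,-\alpha),\qquad
(0,\,\pm\sqrt{1-\beta^2},\,-\beta).$$
The TBP is $X(1/2,0)$ and the FPs are the $X(\alpha,\alpha)$. Our second
result takes the place of the computer search.

\begin{theorem}[Mirror]
For every nonzero $s>-2$, each minimizer for $R_s$ has the form
$X(\alpha,\beta)$.
\end{theorem}

\subsection{Ideas in the Proof}

The forces between the points, together with the Lagrange multipliers,
form a symmetric $5\times5$ matrix. At a minimizer this is the Gram matrix
of five vectors in the Lorentz plane. Ordering these vectors by slope tells
us how to label the points. With the right labels, monotonicity and
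convexity of the force law produce one mirror and then a second.

In the two-variable problem we show that the TBP wins for $s\le10$, and
that once it has been caught it never recovers. So we need to identify its
competitor only for $s$ near $15$, where direct estimates suffice.

Several ingredients come from earlier work. Our closest model is the
treatment of the logarithmic energy by Dragnev and Musin
[{\bf DM}, \S 3], who use the low rank of the same matrix. Their
factorization is the case of ours in which the numbers $w_i$ below can be
taken all equal. What we call twins are the mirror related points of
[{\bf DLT}] and [{\bf D}]. Deducing symmetry from a force matrix of low
rank is also familiar from central configurations in celestial mechanics;
see [{\bf AFS}]. The plan of reducing to the family $X(\alpha,\beta)$ is
Schwartz's, and he too differentiates the energy gap in $s$, near the
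transition. The new steps are the sign arguments that give the mirrors for
all exponents, and the treatment of the two-variable problem by hand. We
do not assume any result from these papers.

\section{Outline of the Proof}

\subsection{Conventions}

If $s\le-2$ or $s=0$, then $R_s(\|x-y\|)$ is a concave function of
$x\cdot y$. Tilting the antipodal pair of the TBP then does not raise the
energy, so the TBP is not the unique minimizer. From now on $s>-2$ and
$s\ne0$. Put
$$p=\frac s2,\qquad n=p+1>0,\qquad
u_{ij}=1-x_i\cdot x_j=\frac{\|x_i-x_j\|^2}{2}.$$
Note that $n$ is a real parameter. Up to a positive factor, the energy is
$$E=\sum_{i<j}f(x_i\cdot x_j),\qquad f(t)=\frac{(1-t)^{-p}}{p}.$$
The derivative $g(t)=f'(t)=(1-t)^{-n}$ is positive, increasing and convex.

If we let points coincide, $E$ attains its minimum by compactness. The
points of a minimizer are nevertheless distinct. For $s>0$ this is clear.
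For $s<0$, move two coincident points a distance $\epsilon$ in opposite
directions. Their own term falls by an amount of order $\epsilon^{|s|}$,
while the sum of the other terms rises by at most $O(\epsilon^2)$.

\subsection{Three Ranges of Exponents}

Call a minimizer other than the TBP a {\it rival\/}. We prove the Mirror
Theorem in \S3 and \S4, and use it in \S5--8 to prove these three lemmas.

\begin{lemma}[Low Exponent]
There is no rival when $s\le10$.
\end{lemma}

\begin{lemma}[Persistence]
If there is a rival at some $s_0\ge10$, then the TBP is not a minimizer at
any $s>s_0$.
\end{lemma}

\begin{lemma}[Pyramid]
When $s\in[15,15.1]$, every rival is an FP.
\end{lemma}

\subsection{Endgame}

Here we deduce the Main Theorem. For $p>0$ we may use
$pE=\sum u_{ij}^{-p}$ as the energy. The TBP then has energy
$$T(p)=6+3(2/3)^p+2^{-p},$$
and $X(\alpha,\alpha)$ has energy
$4(1+\alpha)^{-p}+(4+2^{1-p})(1-\alpha^2)^{-p}$.
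The latter is strictly convex in $\alpha$. Setting its derivative to zero,
we find that its minimum is
$$Q(p)=\frac{2(1+\alpha)^{1-p}}{\alpha},\qquad\text{where}\qquad
(1-\alpha)^{p+1}=(2+2^{-p})\alpha.$$
Rounded to the digits shown, we have
$$
\begin{array}{l|ccc}
p&\alpha&Q(p)&T(p)\\ \hline
7.524&0.139100211&6.1474097&6.1474077\\
7.52405&0.139099778&6.1474041&6.1474047
\end{array}
$$
Let $p_*$ be the least zero of $Q-T$ between these two values of $p$, and
let $s_*=2p_*$.

By the Pyramid Lemma, there is no rival for $s\in[15.048,s_*)$, and at
$s_*$ the minimizers are the TBP and one FP. A rival at some $s<15.048$
would contradict either the Low Exponent Lemma or the Persistence Lemma.
The Persistence Lemma, applied at $s_*$, shows that the TBP is not a
minimizer for any $s>s_*$. For $s\in(s_*,15.1]$ the Pyramid Lemma now shows
that the best FP is the unique minimizer.

In particular, $Q-T$ has just one zero in $[7.524,7.55]$ and changes sign
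there. Since $Q-T$ is a computable function, $s_*$ is a computable number.
This proves the Main Theorem.

\section{The Stress Matrix}

\subsection{The Signature}

Fix a minimizer $x_1,\dots,x_5$. For $i\ne j$ put $M_{ij}=u_{ij}^{-n}$. By
Lagrange multipliers there are diagonal entries $M_{ii}$ such that
\begin{equation}\label{balance}
\sum_jM_{ij}x_j=0,\qquad i=1,\dots,5.
\end{equation}
Call distinct indices $i,j$ {\it twins\/} if $u_{ik}=u_{jk}$ for each of
the other three indices $k$. This means that the reflection exchanging
$x_i$ and $x_j$ fixes the other three points.

Subtract equation $j$ of (\ref{balance}) from equation $i$ and take the dot
product with $x_i-x_j$. The result is
\begin{equation}\label{spacelike}
u_{ij}(M_{ii}-2M_{ij}+M_{jj})
=\sum_{k\ne i,j}(M_{ik}-M_{jk})(u_{ik}-u_{jk}).
\end{equation}
Since $u^{-n}$ is decreasing, this is negative unless $i,j$ are twins.

\begin{lemma}
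$M$ has rank $2$, with one positive and one negative eigenvalue.
\end{lemma}

\startproof
Five points of $\R^3$ cannot be mutually equidistant, so some two indices
are not twins. By (\ref{spacelike}) there is a vector $z$ with $z^tMz<0$.

Suppose all the $x_i$ are orthogonal to a unit vector $e$. Replacing $x_i$
by $x_i\cos(\epsilon z_i)+e\sin(\epsilon z_i)$ changes $E$ by
$\frac12\epsilon^2z^tMz+O(\epsilon^4)$, which contradicts minimality. So
the $x_i$ span $\R^3$, and by (\ref{balance}) the rank of $M$ is at most
$2$.

Dotting (\ref{balance}) with $x_i$ gives
$\sum_jM_{ij}=\sum_{j\ne i}M_{ij}u_{ij}$. So all the row sums of $M$ are
positive, and $M$ has a positive eigenvalue.
\finishproof

\subsection{Five Vectors in the Lorentz Plane}

By the lemma, there are vectors $y_i=(w_i,\mu_i)$ spanning $\R^2$ such that
$$M_{ij}=\langle y_i,y_j\rangle=w_iw_j-\mu_i\mu_j.$$
We are free to change coordinates by any Lorentz transformation. Since the
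$y_i$ span, (\ref{balance}) says that
\begin{equation}\label{gale}
\sum_jw_jx_j=0,\qquad\sum_j\mu_jx_j=0.
\end{equation}
In other words, the $y_i$ are a Gale transform of the $x_i$. Dotting
(\ref{gale}) with $x_i-x_j$ gives
\begin{equation}\label{pair}
u_{ij}(y_i-y_j)=\sum_{k\ne i,j}(u_{ik}-u_{jk})\,y_k.
\end{equation}
If $i,j$ are twins, then $y_i=y_j$ by (\ref{pair}). If they are not, then
$\mu_i\ne\mu_j$ by (\ref{spacelike}).

Call $y$ {\it timelike\/} if $\langle y,y\rangle>0$. When $w_i>0$, call
$\xi_i=\mu_i/w_i$ the {\it slope\/} of $y_i$. The row sums of $M$ are
positive, so $\sum y_i$ is timelike, and if we put it on the positive first
axis then every $w_i$ is positive. For $i\ne j$, the inequality $M_{ij}>0$
reads $\xi_i\xi_j<1$. So at most one slope is $\ge1$ and at most one is
$\le-1$. Hence at least three of the $y_i$ are timelike, including one of
median slope.

\begin{lemma}[Bisector]
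If $i,j$ are not twins, then $M_{ik}>M_{jk}$ for some $k\ne i,j$.
\end{lemma}

\startproof
Otherwise the three coefficients on the right of (\ref{pair}) are
non-negative and not all zero. One of the three vectors there, say $y_l$,
is timelike, so it has positive product with all three. Hence
$M_{il}-M_{jl}=\langle y_i-y_j,y_l\rangle>0$, a contradiction.
\finishproof

\section{Proof of the Mirror Theorem}

\subsection{The First Mirror}

Let $y_3$ be a vector of median slope, and change coordinates to put it on
the positive first axis. Then every $w_i=M_{3i}/w_3$ is positive. Two of
the other vectors lie weakly on each side of the axis, so we can label them
so that
$$(\mu_1,\dots,\mu_5)=(-a,-b,0,d,c),\qquad a\ge b\ge0,\qquad c\ge d\ge0.$$
This setup is preserved by {\it reversal\/}, which replaces each label $i$
by $6-i$ and negates the second coordinate.

\begin{lemma}
Either $1,2$ are twins or $4,5$ are twins.
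\end{lemma}

\startproof
Suppose not. Then $a>b$ and $c>d$. For $k\ge3$ we have
\begin{equation}\label{diff}
M_{1k}-M_{2k}=(w_1-w_2)w_k+(a-b)\mu_k.
\end{equation}
By the Bisector Lemma this is negative for some $k$, so $w_1<w_2$. By
reversal, $w_5<w_4$. In particular $\xi_1\le\dots\le\xi_5$.

Put $\Sigma=c+d-a-b$, and note that reversal negates $\Sigma$. Dotting
$\sum\mu_jx_j=0$ with $x_1$ and with $x_2$ gives
\begin{equation}\label{rows}
\sum_{k=4,5}\mu_ku_{1k}=bu_{12}+\Sigma,\qquad
\sum_{k=4,5}\mu_ku_{2k}=au_{12}+\Sigma.
\end{equation}

\noindent{\bf Case 1:} Suppose $n>1$, that is, $s>0$. For $k=4,5$,
$$aM_{2k}-bM_{1k}=(aw_2-bw_1)w_k>0.$$
So $(u_{1k}/u_{2k})^n>b/a\ge(b/a)^n$, and therefore $au_{1k}>bu_{2k}$. Now
(\ref{rows}) gives $(a-b)\Sigma>0$. So $\Sigma>0$. By reversal also
$\Sigma<0$, a contradiction.

\medskip
\noindent{\bf Case 2:} Suppose $n<1$. We first compare some entries of
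$M$. Fix $i<j$ and let $l$ range over the other three indices. The quantity
$$(M_{il}-M_{jl})/w_l=(w_i-w_j)+(\mu_j-\mu_i)\xi_l$$
is non-decreasing in $l$. By the Bisector Lemma it either vanishes
identically or takes both signs. So it is $\le0$ for the least $l$ and
$\ge0$ for the greatest $l$. This gives
\begin{equation}\label{order}
M_{12}\le M_{1k},\,M_{2k}\quad(k\ge3),\qquad M_{15}\ge M_{25}.
\end{equation}
Since $\sum w_jx_j=0$, some $u_{1j}$ exceeds $1$. Hence $1<u_{12}\le2$.

Put $\sigma=\max(\Sigma,0)/2$. By (\ref{rows}),
\begin{align*}
\sum_{k=4,5}\mu_k(u_{2k}-u_{1k})&=(a-b)u_{12},\\
\sum_{k=4,5}\mu_k(u_{12}-u_{2k})&=bu_{12}+\Sigma(u_{12}-1)
\le(b+\sigma)u_{12}.
\end{align*}
The terms of the second sum are non-negative. Keeping only the indices that
contribute positively to the first sum, we find $k\in\{4,5\}$ such that
$u_{1k}<u_{2k}\le u_{12}$ and
$$(a-b)(u_{12}-u_{2k})\le(b+\sigma)(u_{2k}-u_{1k}).$$
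The function $u^n$ is increasing and concave, so this inequality survives
when each $u_{ij}$ is replaced by $u_{ij}^n=1/M_{ij}$. Make this
replacement, multiply by $M_{12}M_{2k}$, and use the bound
$M_{1k}-M_{2k}\le(a-b)\mu_k$ from (\ref{diff}). We get
$$M_{2k}-M_{12}\le(b+\sigma)\mu_kM_{12}/M_{1k}.$$
Since $M_{2k}=w_2w_k+b\mu_k$ and $M_{12}\le M_{1k}$, it follows that
\begin{equation}\label{key}
w_2w_k-M_{12}\le\sigma\mu_kM_{12}/M_{1k}\qquad
\text{for some }k\in\{4,5\}.
\end{equation}

We have not used the sign of $\Sigma$, so the reversal of (\ref{key}) holds
too. We may therefore assume $\Sigma\le0$. Then (\ref{key}) gives
$w_2w_5\le M_{12}=w_1w_2-ab$. That is,
\begin{equation}\label{half}
w_2(w_1-w_5)\ge ab.
\end{equation}
The reversal of (\ref{key}) gives $j\in\{1,2\}$ with
$$w_4w_j-M_{45}\le\frac{|\Sigma|}{2}\,|\mu_j|\,\frac{M_{45}}{M_{5j}}.$$
The first sum in (\ref{rows}) is positive, so $|\Sigma|<bu_{12}\le2b$. We
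also have $w_j\ge w_1$, $|\mu_j|\le a$, $M_{45}\le w_4w_5$, and
$M_{5j}\ge M_{25}\ge w_2w_5$ by (\ref{order}). Hence
$w_4(w_1-w_5)<ab\,w_4/w_2$. This contradicts (\ref{half}).
\finishproof

\subsection{The Second Mirror}

By reversal we may assume that $4,5$ are twins.

\begin{lemma}
Two of the indices $1,2,3$ are twins.
\end{lemma}

\startproof
The vector $y_4=y_5$ is timelike because $M_{45}>0$. The vectors
$y_1,y_2,y_3$ lie weakly on one side of the line it spans. So we can choose
new coordinates in which $y_4=y_5=(w_4,0)$, all $w_i>0$, and all
$\mu_i\ge0$.

Suppose the lemma fails. After relabeling, $\mu_1<\mu_2<\mu_3$. The
relation $\mu_1x_1+\mu_2x_2+\mu_3x_3=0$ then forces $\mu_1>0$.

Let $(i,j,k)$ be either $(1,2,3)$ or $(2,3,1)$. The two coordinates of
(\ref{pair}) read
\begin{align*}
\mu_k(u_{jk}-u_{ik})&=u_{ij}(\mu_j-\mu_i),\\
2w_4(u_{i4}-u_{j4})&=w_k(u_{jk}-u_{ik})-u_{ij}(w_j-w_i).
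\end{align*}
The first gives $u_{jk}>u_{ik}$. The Bisector Lemma then gives
$M_{j4}>M_{i4}$, which means $w_j>w_i$. In summary,
\begin{equation}\label{chains}
u_{12}<u_{13}<u_{23},\qquad u_{34}<u_{24}<u_{14}.
\end{equation}
Let $r_{ij}=(\mu_j-\mu_i)/(w_j-w_i)$ be the slope of $y_j-y_i$. The two
equations above yield
\begin{align}
\frac{u_{i4}-u_{j4}}{M_{j4}-M_{i4}}
&=\frac{u_{ij}}{2w_4^2}\Big(\frac{r_{ij}}{\xi_k}-1\Big),\label{chord1}\\
\frac{M_{ik}-M_{jk}}{u_{jk}-u_{ik}}
&=\frac{\mu_k^2}{u_{ij}}\Big(1-\frac1{\xi_kr_{ij}}\Big).\label{chord2}
\end{align}
Both quantities are positive. By (\ref{chains}) and the convexity of
$u^{-n}$, passing from $(1,2,3)$ to $(2,3,1)$ decreases (\ref{chord1}) and
increases (\ref{chord2}). The factors in front of the parentheses move the
opposite way. Therefore
$$r_{12}/\xi_3>r_{23}/\xi_1,\qquad\xi_3r_{12}<\xi_1r_{23}.$$
Together these give $\xi_1>\xi_3$. The positivity of (\ref{chord1}) gives
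$r_{12}>\xi_3$ and $r_{23}>\xi_1>\xi_3$. So
$$y_3=y_1+(y_2-y_1)+(y_3-y_2)$$
is a sum of three vectors with positive first coordinates and slopes
greater than its own. This is impossible.
\finishproof

Relabel so that $1,2$ and $4,5$ are the two pairs of twins. Then $x_1-x_2$,
$x_4-x_5$ and $x_3$ are mutually orthogonal. The vectors $x_1+x_2$ and
$x_4+x_5$ are orthogonal to the first two of these, so they are multiples
of $x_3$. This proves the Mirror Theorem.

\section{The Symmetric Configurations}

\subsection{The Critical Point Equations}

The energy of $X(\alpha,\beta)$ is
$$E=4f(\alpha\beta)+2f(-\alpha)+2f(-\beta)+f(2\alpha^2-1)+f(2\beta^2-1).$$
Put $q=\alpha\beta$ and $P=g(q)=(1-q)^{-n}$. Define
$$\gamma(x)=2x(2-2x)^{-n},\qquad
h(x)=g(-x)-2xg(2x^2-1)=\frac{1-\gamma(x)}{(1+x)^n}.$$
The equations $E_\alpha=E_\beta=0$ are
\begin{equation}\label{crit}
h(\alpha)=2\beta P,\qquad h(\beta)=2\alpha P.
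\end{equation}

\begin{lemma}
Every rival has $0<\beta\le\alpha<1/2$.
\end{lemma}

\startproof
On $(-1,1)$ the function $h(x)$ has the sign of $1-2x$. So $\beta$ has the
sign of $1-2\alpha$. If $\beta=0$ we have the TBP. It remains to rule out
the case in which $b=-\beta$ and $\epsilon=2\alpha-1$ are both positive.

Put $A=g(-\alpha)$, $B=g(b)$ and $C=g(2\alpha^2-1)$. Then $A<C$ and $P<B$,
and (\ref{crit}) gives $2\alpha C-A=2bP$. Rotate $(0,0,1)$ through an angle
$\theta$, and the pair at height $b$ through an angle $\phi$, both about
the second coordinate axis. The second order change in $E$ is
\begin{equation}\label{form}
K_1\theta^2+bK_2\phi^2-bB(\theta-\phi)^2,
\end{equation}
where
$$K_1=\alpha A+(1-\alpha^2)g'(-\alpha),\qquad
K_2=2\alpha P+2b(1-\alpha^2)g'(-\alpha b).$$
Since $g$ is convex,
$$\epsilon(1+\alpha)g'(-\alpha)\le C-A,\qquad
b(1+\alpha)g'(-\alpha b)\le B-P.$$
Therefore
\begin{gather*}
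\epsilon K_1\le\epsilon\alpha A+(1-\alpha)(C-A)
<\alpha(\epsilon C+C-A)=2\alpha bP<bK_2,\\
K_2-B\le2\alpha P+2(1-\alpha)(B-P)-B=\epsilon(2P-B)<\epsilon B.
\end{gather*}
So the determinant $b\,[K_1(K_2-B)-bBK_2]$ of the form (\ref{form}) is
negative. This contradicts minimality.
\finishproof

\subsection{Three Tests for a Rival}

For a function $F$, write $F[\alpha,\beta]$ for the difference quotient
$(F(\alpha)-F(\beta))/(\alpha-\beta)$, with
$F[\alpha,\alpha]=F'(\alpha)$. On $(0,1/2)$ define
$$m(x)=-\frac{xh'(x)}{h(x)}=\frac{nx}{1+x}+\frac{x\gamma'(x)}{1-\gamma(x)}>0,
\qquad J(x)=\frac{1-2x}{xh(x)}-\frac1x.$$
To a rival we attach the positive numbers
$$\kappa=\frac{nq}{1-q},\qquad\chi=\frac{1-(1-q)^n}{q}.$$

\begin{lemma}\label{tests}
A rival has the following properties.
\begin{enumerate}
\item $(m(\alpha)+\kappa)(m(\beta)+\kappa)\ge(1+\kappa)^2$.
\item $J[\alpha,\beta]\ge\chi$, with equality if $\beta<\alpha$.
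\item If $n>1$, then $2(n-1)q<(1-1/n)^n$.
\end{enumerate}
\end{lemma}

\startproof
By (\ref{crit}), $\alpha h(\alpha)=\beta h(\beta)=2qP$. Hence
$$\alpha^2E_{\alpha\alpha}=4qP(m(\alpha)+\kappa),\qquad
\beta^2E_{\beta\beta}=4qP(m(\beta)+\kappa),$$
and $qE_{\alpha\beta}=4qP(1+\kappa)$. So Statement 1 says that the Hessian
has non-negative determinant.

At both $x=\alpha$ and $x=\beta$ we have $J(x)=(1-2x)/(2qP)-1/x$. If
$\beta<\alpha$, this gives $J[\alpha,\beta]=1/q-1/(qP)=\chi$. If
$\beta=\alpha$, then $m(\alpha)\ge1$ by Statement 1, and
$$J'(\alpha)=\frac{(1-2\alpha)m(\alpha)-1}{\alpha^2h(\alpha)}
+\frac1{\alpha^2}\ge\frac1q-\frac2{\alpha h(\alpha)}=\chi.$$

Finally, $2q<2qP<\beta(1+\beta)^{-n}$. The right side is largest at
$\beta=1/(n-1)$, and this gives Statement 3.
\finishproof

We need a second formula for $J$. Throughout the rest of the paper
$z=1-2x$. Put
$$U(x)=\frac{(1+x)^n-1}{x}=n\int_0^1(1+xt)^{n-1}dt,\qquad
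V(x)=\frac{U(z)}{1+U(z)}.$$
Since $(2-2x)^n=1+zU(z)$, we have $z/(1-\gamma(x))=1-2xV(x)$. Thus
\begin{equation}\label{J}
J(x)=U(x)-2(1+x)^nV(x).
\end{equation}

\section{Proof of the Low Exponent Lemma}

Suppose there is a rival and $n\le6$. We show that $J'<\chi$ on $(0,1/2)$,
which contradicts Statement 2 of Lemma \ref{tests}. If $n<1$, then $U$
decreases and $V$ increases, so $J'<0$ by (\ref{J}). So assume $n>1$.

\subsection{A Derivative Bound}

Let $\delta=0$ if $n<3$ and $\delta=1$ if $n\ge3$. For any $v\ge0$, the
integral formula for $U$ gives
\begin{equation}\label{U}
U'(v)\le\frac{n(n-1)}2(1+v)^{n-1-\delta},\qquad
U(v)\ge n(1+v)^{(n-1)/2}.
\end{equation}
For the second bound, use $1+vt\ge(1+v)^t$ and Jensen's inequality. Since
$V'=-2V^2U'(z)/U(z)^2$, we deduce from (\ref{J}) that
$$J'\le U'-n(1+x)^{n-1}\Big(2V-\frac{n-1}{n^2}\,\eta V^2\Big),\qquad
\eta=\frac{2+2x}{(2-2x)^\delta}\le3.$$
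The expression in large parentheses increases with $V$ on $[0,1]$, because
$(n-1)\eta/n^2\le3/4$. We have $V\ge n/(n+1)$ and
$(n-1)/(n+1)^2\le1/8$. Therefore
\begin{equation}\label{Jbound}
\frac{J'}n\le\frac{U'}n-(1+x)^{n-1}\Big(\frac{2n}{n+1}-\frac\eta8\Big).
\end{equation}

\subsection{The Two Cases}

{\bf Case 1:} Suppose $1<n<3$. By (\ref{U}) and (\ref{Jbound}),
$$\frac{J'}{n(1+x)^{n-1}}\le\frac{n-1}2-\frac{2n}{n+1}+\frac38.$$
The right side is convex in $n$ and negative at $n=1$ and $n=3$. So
$J'<0$.

\medskip
\noindent{\bf Case 2:} Suppose $3\le n\le6$. Put
$$b=\frac{2n}{n+1}-\frac18,\qquad K=(n-1)b-\frac12.$$
Now $\eta\le1+4x$, so $J'/n$ is at most
$$F(x)=U'(x)/n-(1+x)^{n-1}(b-x/2).$$
The integral formula for $U$ gives
$$F'(x)\le(1+x)^{n-3}\Big(\frac{(n-1)(n-2)}3-(1+x)(K-nx/2)\Big).$$
Since $b\ge11/8$ we have $K\ge3n/4$, and so $(1+x)(K-nx/2)\ge K$. Also
$K>(n-1)(n-2)/3$, because
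$$b-\frac1{2(n-1)}-\frac{n-2}3$$
is concave in $n$ and positive at $n=3$ and $n=6$. So $F$ decreases, and
$$\frac{J'}n\le F(0)=\frac{n-1}2-\frac{2n}{n+1}+\frac18\le\frac{51}{56}.$$
On the other hand, Taylor's theorem and Statement 3 of Lemma \ref{tests}
give
$$\frac\chi n\ge1-\frac{(n-1)q}2>1-\frac14\Big(\frac56\Big)^6>\frac{51}{56}.$$
This proves the Low Exponent Lemma.

\section{Proof of the Persistence Lemma}

\subsection{Reduction to Two Inequalities}

Here $p\ge5$, and we use $\sum u_{ij}^{-p}$ as the energy. For a fixed
configuration, its derivative in $p$ is $-\sum\varphi(u_{ij})$, where
$$\varphi(u)=u^{-p}\log u.$$
Put $\Phi(x)=2\varphi(1+x)+\varphi(2-2x^2)$. We will show that every rival
satisfies
\begin{align}
4\varphi(1-q)+\Phi(\beta)&\ge\varphi(2),\label{first}\\
\Phi(\alpha)&>3\varphi(3/2).\label{second}
\end{align}
Adding these, we see that as $p$ increases, the energy of the rival
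initially falls faster than $T(p)$.

This implies the lemma. Let $\Delta(p)\le0$ be the minimum energy minus
$T(p)$. By compactness $\Delta$ is continuous. Whenever there is a rival at
$p$, we have $\Delta(p')<\Delta(p)$ for all $p'$ slightly larger than $p$.
Suppose there is a rival at $p_0$, and let $p_1>p_0$. The minimum of
$\Delta$ on $[p_0,p_1]$ is negative, so there is a rival wherever it is
attained. Hence it can only be attained at $p_1$, and $\Delta(p_1)<0$.

\subsection{The First Inequality}

Write $\varphi(u)=u^{-n}\cdot u\log u$ and $D=(2-2\beta^2)^{-n}$. The bound
$u\log u\ge u-1$ and (\ref{crit}) give
$$4\varphi(1-q)\ge-4qP,\qquad
2\varphi(1+\beta)\ge2\beta(1+\beta)^{-n}=4qP+4\beta^2D.$$
The slope of $u\log u$ is less than $2$ on $(0,2]$, so
$$\varphi(2-2\beta^2)\ge(2\log2-4\beta^2)D.$$
The three lower bounds add up to $2D\log2\ge\varphi(2)$. This proves
(\ref{first}).

\subsection{The Second Inequality}

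{\bf Case 1:} Suppose $\alpha\ge0.3$. Since $\Phi(1/2)=3\varphi(3/2)$, it
is enough to show that $\Phi'<0$ on $[0.3,0.5)$. We compute
$$\Phi'(x)=-\frac{2p\,\gamma(x)}{(1+x)^n}
\bigg[\Big(\frac1{\gamma(x)}-1\Big)\Big(\log(1+x)-\frac1p\Big)
-\log(1+z)\bigg].$$
We have $1/\gamma=(1+z)^n/(1-z)\ge(1+z)^7$. The AM-GM inequality gives
$(1+z)^7-1\ge7z(1+z)^3$. Also $\log(1+z)\le z$. So it suffices that
$$7(2-2x)^3\big(\log(1+x)-0.2\big)>1.$$
The left side is log-concave on $[0.3,0.5]$, and its values at the
endpoints exceed $1.19$ and $1.43$.

\medskip
\noindent{\bf Case 2:} Suppose $\alpha<0.3$. By (\ref{crit}) we have
$h(\alpha)\le2\alpha(1-\alpha^2)^{-n}$, which rearranges to
$$(1-\alpha)^{p+1}\le(2+2^{-p})\alpha.$$
If $\alpha\le0.8/p$, the left side is at least $0.84^6>0.35$ and the right
side is at most $0.325$. Hence $\alpha>0.8/p$.

The function $\varphi$ increases up to $e^{1/p}<3/2$ and decreases
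afterwards. So
$$\varphi(1+\alpha)\ge\min\big(\varphi(1+0.8/p),\,\varphi(1.3)\big),\qquad
\varphi(2-2\alpha^2)\ge\varphi(2).$$
The number $v=p\log(1+0.8/p)$ lies in $[0.74,0.8]$, and so
$\varphi(1+0.8/p)=ve^{-v}/p>0.35/p$. Therefore
$$\Big(\frac32\Big)^p\Phi(\alpha)\ge
\min\bigg(\frac{0.7}p\Big(\frac32\Big)^p,\;
2\Big(\frac{15}{13}\Big)^p\log1.3\bigg)+\Big(\frac34\Big)^p\log2.$$
Both entries of the minimum exceed $1.06$ at $p=5$ and have logarithmic
derivative greater than $0.14$ for $p\ge5$. So the right side is at least
$$1.06\,e^{0.14(p-5)}+0.16\,e^{-0.29(p-5)}\ge1.22>3\log(3/2),$$
where we used $e^t\ge1+t$. This proves (\ref{second}), and with it the
Persistence Lemma.

\section{Proof of the Pyramid Lemma}

Here $8.5\le n\le8.55$. Suppose there is a rival with $\beta<\alpha$. By
(\ref{crit}),
\begin{equation}\label{beta}
\beta<\tfrac12(1+\alpha)^{-8.5}.
\end{equation}
We will contradict Statement 2 of Lemma \ref{tests} when $\alpha\le0.28$,
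and Statement 1 when $\alpha>0.28$.

\subsection{Near the Pyramids}

Suppose $\alpha\le0.28$. We claim that $\alpha+\beta<0.35$. This is clear
when $\alpha\le0.17$. On $[0.17,0.28]$ it follows from (\ref{beta}), since
the convex function $\alpha+\frac12(1+\alpha)^{-8.5}$ is less than $0.342$
at both endpoints. So $(\alpha,\beta)$ lies in the pentagon
$$\Pi=\{(\alpha,\beta)\in[0,0.28]^2:\ \alpha+\beta\le0.35\}.$$

Put $\psi(x)=(1-2x)(1+x)^n$ and
$$J_0(x)=\frac{\psi(x)-1}x=\int_0^1\psi'(xt)\,dt.$$
By (\ref{J}), the function $J-J_0=2(1+x)^n(1-V)$ is increasing. So
$J_0[\alpha,\beta]<J[\alpha,\beta]=\chi$. Statement 3 of Lemma \ref{tests}
gives $q<1/(15e)<1/40$. Taylor's theorem then gives
$$\chi\le n-\frac{n(n-1)}2\,q\Big(1-\frac{(n-2)q}3\Big)\le n-30q.$$
Hence our rival satisfies
\begin{equation}\label{H}
H(\alpha,\beta):=J_0[\alpha,\beta]+30\alpha\beta<8.55.
\end{equation}

We show that (\ref{H}) fails throughout $\Pi$. On $[0,1/2]$ we have
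$$\psi''''=n(n-1)(n-2)(1+x)^{n-4}\big((n-3)(1-2x)-8(1+x)\big)<0.$$
So $J_0'$ is concave, and therefore so is
$$J_0[\alpha,\beta]=\int_0^1J_0'\big(t\alpha+(1-t)\beta\big)\,dt$$
as a function of two variables. It follows that $H$ is concave along every
line on which $\alpha+\beta$, $\alpha$ or $\beta$ is constant. Moving first
along a line of the first kind and then along an edge, we see that the
minimum of $H$ on $\Pi$ occurs at a vertex. By symmetry there are three
vertices to check.

At $n=8.5$ we have $J_0(0)=6.5$, $J_0(0.07)=7.5497\ldots$ and
$J_0(0.28)=9.2394\ldots$, and so
$$H(0,0)=\frac{n(n-5)}2=14.875,\qquad H(0.28,0)>9.78,\qquad
H(0.28,0.07)>8.63.$$
All three values increase with $n$ on $[8.5,8.55]$. For the last two, note
that $\partial J_0/\partial n=\psi(x)\log(1+x)/x$ equals $1$ at $x=0$, is
less than $2$ at $x=0.07$, and exceeds $3$ at $x=0.28$. This contradicts
(\ref{H}).

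\subsection{Away from the Pyramids}

Suppose $\alpha>0.28$. Then $\beta<0.07$ by (\ref{beta}). Put
$$\ell=-\log(2\alpha),\qquad\tau=m(\beta)+\kappa.$$
We have $0<\ell<\ell_0$, where $\ell_0=\log(25/14)<0.58$.

\medskip
\noindent{\bf A Lower Bound for $m(\alpha)$:}
On $[0,0.07]$ we have $(2-2x)^{-n}<0.0052$. This gives $\gamma<0.001$,
$0<\gamma'<0.02$ and $\gamma''<0.3$ there. So the function
$$G(x)=n\log\frac{1+x}{1-\alpha x}-\log(1-\gamma(x))$$
is concave on this interval:
$$G''<-\frac n{1.07^2}+\frac n{4(0.965)^2}+0.31<0.$$
We have $G(0)=0$ and $\beta G'(\beta)=\tau$, and (\ref{crit}) gives
$G(\beta)=\ell$. Hence $\tau\le\ell$.

The same bounds give $m(\beta)<1.01\,n\beta$, while $\kappa>0.28\,n\beta$.
So the ratio $r=\kappa/\tau$ exceeds $28/129>0.217$. By Statement 1 of
Lemma \ref{tests},
$$m(\alpha)\ge\frac{(1+\kappa)^2}\tau-\kappa
=\frac1\tau+2r-r(1-r)\tau
\ge\frac1\ell+1.42\,r+0.58\,r^2>\frac1\ell+\frac13.$$
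In other words,
\begin{equation}\label{lower}
\ell\,\big(m(\alpha)-1/3\big)>1.
\end{equation}

\noindent{\bf An Upper Bound for $m(\alpha)$:}
Now treat $\ell$ as a variable, with $\alpha=e^{-\ell}/2$. The function
$$\zeta(\ell)=-\log\gamma(\alpha)=\ell+n\log(2-e^{-\ell})$$
is concave and vanishes at $0$. Therefore
$$\ell\cdot\frac{\alpha\gamma'(\alpha)}{1-\gamma(\alpha)}
=\frac{\ell\,\zeta'(\ell)}{e^\zeta-1}\le\frac\zeta{e^\zeta-1}.$$
The last expression is convex and decreasing in $\zeta$. So it is at most
its value $Z(\ell)$ for $n=8.5$, and $Z$ is convex in $\ell$. We have
$$Z(0)=1,\qquad Z(1/4)<0.324,\qquad Z(\ell_0)<0.096.$$

Put $\omega=\alpha/(1+\alpha)=1/(1+2e^\ell)$ and
$N(\ell)=\ell\,(8.55\,\omega-1/3)$. The formula for $m$ gives
$$\ell\,\big(m(\alpha)-1/3\big)\le N(\ell)+Z(\ell).$$
The function $N$ is concave on $[0,\ell_0]$, because
$$N''=-8.55\,\omega(1-\omega)\big(2-\ell(1-2\omega)\big).$$
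Its tangent lines at $0$ and $\ell_0$, where $\omega=1/3$ and
$\omega=7/32$, give
$$N(\ell)\le2.52\,\ell,\qquad N(\ell)\le0.492+0.69\,\ell.$$
The convex function $2.52\,\ell+Z(\ell)$ equals $1$ at $0$ and is less than
$0.96$ at $1/4$. The convex function $0.492+0.69\,\ell+Z(\ell)$ is less
than $0.99$ at both $1/4$ and $\ell_0$. So $N+Z\le1$ on $[0,\ell_0]$, which
contradicts (\ref{lower}).

This proves the Pyramid Lemma, the last ingredient of the Main Theorem.

\section*{References}

\begin{list}{}{\leftmargin=0pt}
\item {[{\bf AFS}]} A. Albouy, Y. Fu and S. Sun, {\it Symmetry of planar
four-body convex central configurations\/}, Proc. R. Soc. A {\bf 464}
(2008); arXiv:0706.1194.

\item {[{\bf BHS}]} A. V. Bondarenko, D. P. Hardin and E. B. Saff,
{\it Mesh ratios for best-packing and limits of minimal energy
configurations\/}, arXiv:1212.6211.

\item {[{\bf D}]} P. D. Dragnev, {\it Log-optimal configurations on the
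sphere\/}, arXiv:1504.02544.

\item {[{\bf DLT}]} P. D. Dragnev, D. A. Legg and D. W. Townsend,
{\it Discrete logarithmic energy on the sphere\/}, Pacific J. Math.
{\bf 207} (2002) 345--357.

\item {[{\bf DM}]} P. D. Dragnev and O. R. Musin, {\it Log-optimal
$(d+2)$-configurations in $d$-dimensions\/}, arXiv:1909.09909.

\item {[{\bf HS}]} X. Hou and J. Shao, {\it Spherical distribution of 5
points with maximal distance sum\/}, arXiv:0906.0937.

\item {[{\bf MKS}]} T. W. Melnyk, O. Knop and W. R. Smith, {\it Extremal
arrangements of points and unit charges on a sphere: equilibrium
configurations revisited\/}, Canad. J. Chem. {\bf 55} (1977) 1745--1761.

\item {[{\bf S0}]} R. E. Schwartz, {\it The phase transition in five point
energy minimization\/}, arXiv:1610.03303.

\item {[{\bf S1}]} R. E. Schwartz, {\it The five-electron case of Thomson's
problem\/}, Exp. Math. {\bf 22} (2013) 157--186.

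\item {[{\bf S2}]} R. E. Schwartz, {\it Divide and conquer: a distributed
approach to five point energy minimization\/}, arXiv:2301.05090, version of
December 2026.

\item {[{\bf T}]} A. Tumanov, {\it Minimal biquadratic energy of 5
particles on 2-sphere\/}, Indiana Univ. Math. J. {\bf 62} (2013)
1717--1731.
\end{list}

\end{document}
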